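# On the Optimality of Private Optimization with Hidden Quantile Clipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Private optimization relies on a clipping threshold whose correct value depends on the scale and the tails of the gradients. Under pure or concentrated differential privacy, no estimate of this threshold can be accurate at all scales. We show that no estimate is needed: exact empirical quantiles can be used without being released, provided that one averages over several of them. This gives a version of quantile-clipped SGD that is private without a quantile oracle. Our main result is a single algorithm for private stochastic convex optimization that takes no threshold, moment bound, tail index or search range, and whose output is unchanged when the loss is rescaled. For every integrable law of the per-sample Lipschitz constants, it matches up to a universal constant the minimax error of algorithms that know this law. This holds in every dimension and at every prescribed confidence level, under both privacy notions. For expected error, in contrast, adaptation has an unbounded price, which we determine for pure privacy in one dimension.

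## 1 Introduction

Differentially private SGD limits the influence of each record by clipping its gradient (Abadi et al., 2016). A small threshold causes bias and a large one requires more noise. For convex problems with a given moment bound, the best trade-off is well understood. Lower bounds are due to Kamath et al. (2022) and Lowy and Razaviyayn (2023). Asi et al. (2024) nearly matched them under concentrated privacy, and Lowy (2026) treated pure privacy. These guarantees are stated for a specified moment class, but the moments are properties of the private data.

**Adaptive clipping.** Andrew et al. (2021) proposed to track a quantile of the gradient norms privately. Building on Merad and Gaïffas (2024), Shulgin and Richtárik (2024) analyzed SGD with quantile clipping and its private variant DP-QC-SGD. Their analysis assumes an oracle for the exact quantile, and they identify this as a limitation.

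The natural response is to replace the oracle by a private estimate, as is done for sums and means (Amin et al., 2019; Huang et al., 2021; Joseph and Kulesza, 2026). The cost of such estimates can grow very slowly with the unknown scale (Dong and Yi, 2023). Under pure or concentrated privacy, however, it is never bounded (Section 3.4). Normalizing each gradient (Bu et al., 2023) avoids the scale but leaves a bias that does not vanish. We therefore ask:

> *Can a private optimizer that knows nothing about the size or the tails of its gradients be as accurate as one that knows them exactly?*

**Hidden quantiles.** We answer this question affirmatively for convex problems. Replacing one record can move an order statistic arbitrarily far, but it changes only one member of the list of the $k$ largest. We run a bounded, stable computation at each of these $k$ thresholds and release only the noisy average.

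Applied to gradients, this gives an oracle-free method for the non-convex problem of Shulgin and Richtárik (Theorem 1). Applied to regularized minimizers, it gives our main result: one algorithm that is minimax optimal for every tail profile, with no logarithmic loss (Theorems 2 and 3). The confidence level is an input, and the analogous statement for expected error is false (Theorem 4).

The averaging step is related to sample-and-aggregate (Nissim et al., 2007), except that our $k$ computations share their data and differ only in a hyperparameter. The number of clipped records follows Amin et al. (2019) and Huang et al. (2021). The convex algorithm also uses output perturbation (Chaudhuri et al., 2011) and localization (Feldman et al., 2020; Asi et al., 2021, 2024).

## 2 Problem and Assumptions

Given $n$ independent records from $\mathcal D$, we consider
$$\min_{x\in\mathcal X}\ \Big[f(x):=\mathbb E_{\xi\sim\mathcal D}f_\xi(x)\Big],\qquad \mathcal X\subseteq\mathbb R^d,$$
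and write $f^{\inf}$ for the infimum.

Two datasets are neighbors if they differ in one record. An algorithm is $\epsilon$-DP if the probability of any output event changes by a factor of at most $e^\epsilon$ between neighbors. It is $\rho$-zCDP if the Rényi divergence of each order $a>1$ between the output laws is at most $a\rho$ (Bun and Steinke, 2016). **Private** refers to either notion, with the following conventions.

| Privacy notion | Noise $Z\in\mathbb R^d$ | $m(\ell)$ |
|---|---|---|
| $\rho$-zCDP | $\mathcal N(0,I/(2\rho))$ | $\sqrt{(d+\ell)/\rho}$ |
| $\epsilon$-DP | density $\propto e^{-\epsilon\lVert z\rVert}$ | $(d+\ell)/\epsilon$ |

The sensitivity of a statistic is its largest Euclidean change between neighbors. Adding $\Delta Z$ to a statistic of sensitivity at most $\Delta$ is private. Our privacy guarantees hold for all datasets, with no distributional assumption. Throughout, $\bar q:=\min\{q,2\}$, and $c,C$ are positive universal constants.

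Section 3 uses the following assumption.

**Assumption 1 (Smooth problem).** We have $\mathcal X=\mathbb R^d$, the function $f$ is $L$-smooth, and $F^0:=f(x^0)-f^{\inf}<\infty$. Stochastic gradients are unbiased and, for some $q>1$,
$$\sigma_q:=\sup_x\big(\mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|^q\big)^{1/q}<\infty .$$

Section 4 uses the next one instead.

**Assumption 2 (Convex problem).** The set $\mathcal X$ is compact and convex, with diameter $D>0$. Each record specifies a convex function $f_\xi$ and a number $\Lambda_\xi$ such that $f_\xi$ is $\Lambda_\xi$-Lipschitz on $\mathcal X$. The function $f$ is finite, and $\Lambda:=\Lambda_\xi$ has finite mean.

One can always take $\Lambda_\xi$ to be the Lipschitz constant of $f_\xi$, so its availability matters only for computation. It is the known-Lipschitz model of Asi et al. (2024), which includes generalized linear models. We write $G_q:=(\mathbb E\Lambda^q)^{1/q}$.

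## 3 Stochastic Gradient Descent with Hidden Quantile Clipping

Let $\operatorname{clip}_\tau(g):=\min\{1,\tau/\|g\|\}\,g$. At the point $x^t$, compute gradients $g_1,\dots,g_B$ on a fresh batch, and let $\tau_1\ge\dots\ge\tau_k$ be their $k$ largest norms. Define
$$u(\tau):=\operatorname{clip}_1\Big(\frac1{k\tau}\sum_{i=1}^B\operatorname{clip}_\tau(g_i)\Big),\qquad u(0):=0,\qquad \bar u:=\frac1k\sum_{r=1}^k u(\tau_r).$$
SGD with Hidden Quantile Clipping (HQC-SGD) is the iteration
$$x^{t+1}=x^t-\gamma\Big(\bar u^t+\frac4k Z^t\Big),\tag{1}$$
where the $Z^t$ are independent copies of $Z$.

With $h:=k/B$, the thresholds are the exact empirical quantiles between levels $1-h$ and $1$. The noise does not depend on them, and multiplying all losses by a positive number leaves the iterates unchanged. Sorting and prefix sums compute $\bar u$ in $O(Bd+B\log B)$ operations.

### 3.1 Preliminaries

All our privacy guarantees come from the following lemma.

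**Lemma 1 (Averaging over quantiles).** *Assign each record a nonnegative size that depends on no other record. Let $\tau_1(S)\ge\dots\ge\tau_k(S)$ be the $k$ largest sizes in $S$. Suppose that $\Psi(S,\tau)$ takes values in a fixed set of diameter $D_0$ and has sensitivity at most $\Delta$ for every fixed $\tau\ge0$. Then*
$$S\mapsto\frac1k\sum_{r=1}^k\Psi\big(S,\tau_r(S)\big)$$
*has sensitivity at most $\Delta+D_0/k$.*

The lemma requires no bound on the sizes and no continuity in $\tau$. For $u(\tau)$ we have $\Delta=2/k$ and $D_0=2$, so $\bar u$ has sensitivity at most $4/k$. This is twice the bound for a public threshold.

The averaged direction also remains aligned with the gradient.

**Lemma 2.** *Let $h\le2/9$, $q>1$ and $\bar g:=\frac1B\sum_ig_i$. For every $w\in\mathbb R^d$,*
$$\langle w,\bar u\rangle\ge\frac12\|w\|-2\|\bar g-w\|-\frac94h^{1-1/q}\Big(\frac1B\sum_{i=1}^B\|g_i-w\|^q\Big)^{1/q}.$$

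### 3.2 Convergence analysis

**Theorem 1 (HQC-SGD).** *The whole trajectory of (1) is private. If Assumption 1 holds and $4m(1)\le k\le 2B/9$, then*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x^t)\|\le\frac{2F^0}{\gamma T}+2\gamma L+\frac{8\sigma_{\bar q}}{B^{1-1/\bar q}}+5\sigma_qh^{1-1/q}.\tag{2}$$

The same run satisfies (2) for every $q$ with $\sigma_q<\infty$. Balancing the terms gives the following complexity.

**Corollary 1.** *Let $q\le2$, $k=\lceil4m(1)\rceil$ and $\gamma=\sqrt{F^0/(LT)}$. For suitable $B$ and $T$, the left side of (2) is at most $\alpha$ with*
$$n=BT=O\Big(k\big(1+LF^0\alpha^{-2}\big)\big(1+(13\cdot 2\,\sigma_q/\alpha)^{q/(q-1)}\big)\Big).$$

The step size and the batch size still need to be chosen. Their best values depend only on quantities that are invariant under rescaling the loss.

### 3.3 Comparison to fixed clipping

Near a stationary point, the usual bounds for a public threshold $\tau$ are $\sigma_q^q/\tau^{q-1}$ for the bias and $O(h\tau)$ for the privacy noise. Their sum has order $\sigma_qh^{1-1/q}$ at the best choice $\tau\asymp\sigma_qh^{-1/q}$, which requires both $q$ and $\sigma_q$. The last term of (2) has this order with neither supplied.

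The dependence $\alpha^{-(3q-2)/(q-1)}$ in Corollary 1 is the optimal non-private one (Zhang et al., 2020). Shulgin and Richtárik (2024) obtained $\alpha^{-(4q-2)/(q-1)}$ for quantile clipping, and Shulgin (2026) improved this to the optimal rate up to logarithms. What is new in Theorem 1 is privacy with quantiles computed exactly from the private batch. We do not claim that its factor $k$ is optimal.

### 3.4 Bias due to releasing the threshold

A standard consequence of group privacy explains why the thresholds must stay hidden. Let $sS$ denote the dataset $S$ with every loss multiplied by $s$.

**Proposition 1.** *If $Y$ is a real-valued private mechanism, then $Y(sS)/s\to0$ in probability as $s\to\infty$, for every dataset $S$.*

In particular, DP-QC-SGD is not private if its oracle is replaced by an empirical quantile, because its first step is then proportional to $s$. Estimating the quantile privately leads to a different problem.

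**Example 1.** On $[-1,1]$, let two thirds of the records have loss $sx$ and the others have loss $-4sx$. The mean gradient is $-2s/3$. Run DP-SGD for $T$ steps, with thresholds released by any private procedure. Apply Proposition 1 to the largest threshold. With probability tending to one as $s\to\infty$, all thresholds are below $s$. At each such threshold $\tau>0$, the mean clipped gradient is $+\tau/3$, which has the wrong sign.

This happens however large $n$ is, although all gradient norms agree within a factor of four. The obstruction is specific to pure and concentrated privacy, since approximate DP permits stability-based scale estimation (Karwa and Vadhan, 2018).

## 4 Optimal Private Convex Optimization

We now work under Assumption 2. Put $b(\tau):=\mathbb E(\Lambda-\tau)_+$ and $V(\tau):=\mathbb E\min\{\Lambda,\tau\}^2$, and define
$$\mathcal K(\nu,h):=\inf_{\tau\ge0}\Big\{b(\tau)+\sqrt{\nu V(\tau)}+h\tau\Big\}.$$
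The three terms represent clipping bias, sampling error and privacy noise. For a failure probability $\delta\le1/20$, set
$$\ell:=\log(1/\delta),\qquad \mathcal K_*:=\mathcal K\Big(\frac\ell n,\ \frac{\ell+m(\ell)}n\Big).$$
We will show that the minimax error is of order $D\mathcal K_*$, and that it is attained without knowing the law of $\Lambda$.

**The block step.** The input is a center $x_c\in\mathcal X$, a radius $R$, integers $1\le k\le B$, and two disjoint samples $S,S'$ of size $B$. Let $\mathcal B:=\{x\in\mathcal X:\|x-x_c\|\le R\}$. For $\tau>0$, define
$$f_\xi^\tau:=\min\{1,\tau/\Lambda_\xi\}f_\xi,\qquad N(\tau):=\Big(k^2\tau^2+\sum_{\xi\in S}\min\{\Lambda_\xi,\tau\}^2\Big)^{1/2},$$
$$y(\tau):=\operatorname*{argmin}_{x\in\mathcal B}\Big\{\sum_{\xi\in S'}f^\tau_\xi(x)+\frac{24N(\tau)}R\|x-x_c\|^2\Big\}.\tag{3}$$
Set $N(0):=0$ and $y(0):=x_c$. The output is $\bar y:=\frac1k\sum_{r=1}^ky(\tau_r)$, where $\tau_1\ge\dots\ge\tau_k$ are the $k$ largest values of $\Lambda_\xi$ in $S$.

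**Lemma 3.** *The output $\bar y$ has sensitivity at most $3R/k$. Moreover, $\mathbb E\operatorname{dist}(\bar y,\mathcal G)\le R/16$, where*
$$\mathcal G:=\Big\{x\in\mathcal B:\ f(x)\le\min_{\mathcal B}f+3200\,R\,\mathcal K(1/B,k/B)\Big\}.$$

The unknown scale appears only in the definition of $\mathcal G$. The sensitivity and the distance bound are both multiples of the public radius, so the step can be privatized and iterated.

**The algorithm.** HQC-SCO starts at any $x^0\in\mathcal X$. Phase $j=0,1,\dots$ has parameters
$$R_j=2^{-j}D,\qquad \ell_j=\ell+j+2,\qquad M_j=\lceil512\,\ell_j\rceil,$$
$$k_j=\Big\lceil\frac{48\,m(\ell_j)}{M_j}\Big\rceil,\qquad B_j=\Big\lfloor\frac n{2(j+1)(j+2)M_j}\Big\rfloor.$$
If $B_j<k_j$ or $2^j\ge n^2$, set $J=j$ and return $\hat x=x^J$. Otherwise, run $M_j$ block steps on fresh records with parameters $(x^j,R_j,k_j,B_j)$. Denote their outputs by $\bar y_1,\dots,\bar y_{M_j}$ and set
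$$x^{j+1}=\operatorname{Proj}_{\mathcal X}\Big(\frac1{M_j}\sum_{i=1}^{M_j}\bar y_i+\frac{3R_j}{k_jM_j}Z^j\Big).\tag{4}$$
At most $\sum_jn/((j+1)(j+2))\le n$ records are used. Apart from the data, the only inputs are $\mathcal X$, the privacy parameter and $\delta$.

**Theorem 2 (HQC-SCO).** *HQC-SCO is private. Its output is unchanged when all $f_\xi$ and $\Lambda_\xi$ are multiplied by the same positive number. Under Assumption 2, with probability at least $1-\delta$,*
$$f(\hat x)-f^{\inf}\le C\,D\,\mathcal K_*.$$
*If also $f(x)-f^{\inf}\ge\frac\mu2\|x-x^\star\|^2$ on $\mathcal X$ for a minimizer $x^\star$, then on the same event*
$$f(\hat x)-f^{\inf}\le C\log^6(2n)\,\mathcal K_*^2/\mu .$$

Given the numbers $\Lambda_\xi$, the algorithm needs polynomially many subgradient evaluations and projections, with a bound that is independent of the scale (Appendix B.4).

The first guarantee cannot be improved for any law of $\Lambda$.

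**Theorem 3 (Optimality for every tail profile).** *Let $\mathcal X$ be a Euclidean ball of diameter $D$, and let $\delta\le1/20$. Fix any law on $[0,\infty)$ with finite mean, and any private algorithm, which may depend on this law. There is a distribution of linear losses whose Lipschitz constants have this law and for which the output $\hat x$ satisfies*
$$\mathbb P\big(f(\hat x)-f^{\inf}\ge c\,D\,\mathcal K_*\big)>\delta .$$

Specializing Theorem 2 to moments gives the familiar form of the rate.

**Corollary 2 (All moments at once).** *With probability at least $1-\delta$, simultaneously for all $q\in(1,\infty]$,*
$$f(\hat x)-f^{\inf}\le CD\Big[G_{\bar q}\Big(\frac\ell n\Big)^{1-1/\bar q}+G_q\Big(\frac{m(\ell)}n\Big)^{1-1/q}\Big].$$

For $q\ge2$ and zCDP, Theorem 1 of Asi et al. (2024) has the same sampling term and the privacy term $G_qD(\sqrt d\,\ell/(n\sqrt\rho))^{1-1/q}$. Their algorithm needs only gradient access, but it is tuned using $q$, $G_2$ and $G_q$. Corollary 2 removes these three inputs and replaces $\sqrt d\,\ell$ by $\sqrt{d+\ell}$. It also covers pure privacy and infinite variance.

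**Expected error.** Adaptation is no longer free if the guarantee is required in expectation.

**Theorem 4.** *Let $\mathcal X=[-1,1]$. Let $A_n$ be the infimum of the numbers $A$ for which one private algorithm satisfies*
$$\mathbb Ef(\hat x)-f^{\inf}\le A\,G_2/\sqrt n$$
*for all distributions obeying Assumption 2. Under $1$-DP, $A_n=\Theta(\sqrt{\log n})$. Under $1$-zCDP, $A_n=\Omega(\log^{1/4}n)$.*

With $G_2$ known, a constant $A$ is attainable under zCDP (Asi et al., 2024, Theorem 2). Thus the distinction between fixed confidence and expectation is a property of the problem.

## 5 Conclusion and Future Directions

A private optimizer can clip at exact quantiles that it could never release. For convex problems at a prescribed confidence level, this makes knowledge of the scale and the tails worth only a constant factor.

Three limitations remain. The constants in HQC-SCO are large, and we have not tried to optimize them. Its efficient implementation needs per-record Lipschitz bounds, and we do not know whether gradient access alone allows constant-factor adaptation to all tails in polynomial time. Finally, both methods assume a trusted curator who sees individual norms, so a version based on secure aggregation would require further ideas.

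# Appendix

## A Basic and Auxiliary Facts

**Fact 1 (Noise).** We have $\mathbb EZ=0$, $\mathbb E\|Z\|^2\le m(1)^2$ and $\mathbb P(\|Z\|>2m(\ell))\le e^{-\ell}$.

In the Gaussian case, use the standard norm bound $\sqrt d+\sqrt{2\ell}$. In the pure case, $\epsilon\|Z\|$ is Gamma distributed with shape $d$, so its second moment is $d(d+1)$ and $\mathbb Ee^{\epsilon\|Z\|/2}=2^d$.

**Fact 2 (Disjoint rounds).** An algorithm whose rounds use disjoint, prespecified sets of records is private if each round is private given the earlier outputs.

Indeed, a changed record does not affect earlier rounds, and later rounds are post-processing.

**Fact 3 (Group privacy).** If two datasets differ in at most $M$ records, the KL divergence between the output laws is at most $\epsilon M$ under $\epsilon$-DP, and at most $\rho M^2$ under $\rho$-zCDP (Bun and Steinke, 2016). Also, data processing gives, for any laws $P,P'$ and event $A$,
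$$P(A)\log\frac1{P'(A)}\le\mathrm{KL}(P\|P')+\log2.\tag{5}$$

**Fact 4 (Stability).** If two functions on a compact convex set are $\lambda$- and $\lambda'$-strongly convex, and their difference is $G$-Lipschitz, then their minimizers are within $2G/(\lambda+\lambda')$ of each other.

This follows by adding the two quadratic growth inequalities.

**Fact 5 (Sampling error).** Let $\phi_\xi$ be convex and $H_\xi$-Lipschitz on a compact convex set $\mathcal B$. For independent records $\xi_1,\dots,\xi_B$, let $y$ minimize $\Phi:=\sum_i\phi_{\xi_i}+\frac\lambda2\|\cdot-x_c\|^2$ on $\mathcal B$, and let $y^*$ minimize $\mathbb E\Phi$. Then
$$\mathbb E\|y-y^*\|^2\le B\,\mathbb EH_\xi^2/\lambda^2.$$

*Proof.* Extend $\phi_\xi$ to $\mathbb R^d$ by $x\mapsto\min_{w\in\mathcal B}\{\phi_\xi(w)+H_\xi\|x-w\|\}$. Every subgradient of a finite expectation of convex functions on $\mathbb R^d$ is an expectation of subgradients (Rockafellar and Wets, 1982). Hence there are $g_\xi\in\partial\phi_\xi(y^*)$ with $\|g_\xi\|\le H_\xi$ and
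$$\langle B\,\mathbb Eg_\xi+\lambda(y^*-x_c),\,x-y^*\rangle\ge0\qquad\text{for all }x\in\mathcal B.$$
Strong convexity at $y$ and at $y^*$ gives
$$-\tfrac\lambda2\|y-y^*\|^2\ge\Phi(y)-\Phi(y^*)\ge\Big\langle\sum_i(g_{\xi_i}-\mathbb Eg_\xi),\,y-y^*\Big\rangle+\tfrac\lambda2\|y-y^*\|^2.$$
Thus $\lambda\|y-y^*\|\le\|\sum_i(g_{\xi_i}-\mathbb Eg_\xi)\|$. Square and take expectations. ∎

**Fact 6 (Properties of $\mathcal K$).** The function $\mathcal K$ is nondecreasing in each argument. For $a\ge1$,
$$\mathcal K(a\nu,ah)\le a\,\mathcal K(\nu,h),\qquad \mathcal K(\nu,h)\ge\min\{1,h\}\,\mathbb E\Lambda,$$
$$\mathcal K(\nu,\nu+h)\le\mathcal K(\nu,\nu)+\mathcal K(0,h).\tag{6}$$

The first inequality holds term by term. The second uses $b(\tau)+\tau\ge\mathbb E\Lambda$. For (6), given a level for each infimum on the right, use the smaller one on the left.

## B Proofs

### B.1 Proof of Lemma 1

Let $S$ and $\tilde S$ be neighbors. Counted with multiplicity, the $k-1$ largest sizes among their common records occur in both lists of thresholds. Pair the corresponding terms. Each pair has the same threshold and so differs by at most $\Delta$. The one remaining pair differs by at most $D_0$. Sum and divide by $k$. ∎

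### B.2 Proofs of Lemma 2 and Theorem 1

*Lemma 2.* We adapt the usual inequality for normalized gradients (Cutkosky and Mehta, 2020). Put
$$s_r:=\frac1B\sum_i\operatorname{clip}_{\tau_r}(g_i),\qquad e:=\frac1B\sum_{r=1}^k\tau_r.$$
Only the $k$ longest gradients can be clipped, so $\|s_r-\bar g\|\le e$. For $\tau_r>0$,
$$\langle s_r,u(\tau_r)\rangle=\min\Big\{\|s_r\|,\frac{\|s_r\|^2}{h\tau_r}\Big\}\ge\|s_r\|-\frac{h\tau_r}4 .$$
The same lower bound holds for $\tau_r=0$, when $s_r=0$. Since $\|u(\tau_r)\|\le1$,
$$\langle w,u(\tau_r)\rangle\ge\|w\|-2\|s_r-w\|-h\tau_r/4 .$$
The average of $h\tau_r$ over $r$ equals $e$. Therefore
$$\langle w,\bar u\rangle\ge\|w\|-2\|\bar g-w\|-\tfrac94e.$$
By the triangle and Hölder inequalities,
$$e\le h\|w\|+h^{1-1/q}\Big(\frac1B\sum_i\|g_i-w\|^q\Big)^{1/q}.$$
It remains to use $9h/4\le1/2$. ∎

*Theorem 1.* Privacy follows from the sensitivity bound $4/k$ and Fact 2.

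Condition on $x^t$ and set $w=\nabla f(x^t)$. Symmetrization and the inequality $\|\cdot\|_2\le\|\cdot\|_{\bar q}$ give
$$\mathbb E\|\bar g-w\|\le\frac2B\,\mathbb E\Big(\sum_i\|g_i-w\|^2\Big)^{1/2}\le2\sigma_{\bar q}B^{1/\bar q-1}.$$
By Lemma 2 and Jensen's inequality,
$$\mathbb E\langle w,\bar u^t\rangle\ge\tfrac12\|w\|-4\sigma_{\bar q}B^{1/\bar q-1}-\tfrac94\sigma_qh^{1-1/q}.$$
Fact 1 and $k\ge4m(1)$ imply $\mathbb E\|\bar u^t+4Z^t/k\|^2\le2$. Smoothness then yields
$$\mathbb Ef(x^{t+1})\le f(x^t)-\gamma\,\mathbb E\langle w,\bar u^t\rangle+L\gamma^2 .$$
Take full expectations, sum over $t$, and divide by $\gamma T/2$. ∎

### B.3 Proof of Proposition 1

Fix $a>0$ and let $A_s:=\{|Y|\ge as\}$. On the fixed dataset $S$, the probability of $A_s$ tends to zero. By Fact 3, the KL divergence between the laws of $Y(sS)$ and $Y(S)$ is bounded uniformly in $s$. Inequality (5) shows that the probability of $A_s$ on $sS$ also tends to zero. ∎

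### B.4 Proof of Lemma 3

For $\tau>0$, problem (3) is strongly convex with parameter $\lambda=48N(\tau)/R\ge48k\tau/R$. At $\tau=0$ the solution does not depend on the data.

**1. Sensitivity.** Replacing a record of $S'$ preserves the thresholds and $N$, and changes the objective by a $2\tau$-Lipschitz function. By Fact 4, each $y(\tau)$ moves by at most $2\tau/\lambda\le R/(24k)$.

Now replace a record of $S$ and keep $\tau>0$ fixed. The old and new values $N,\tilde N$ satisfy $|N^2-\tilde N^2|\le\tau^2$. The objectives differ by a $|\lambda-\tilde\lambda|R$-Lipschitz function, so $y(\tau)$ moves by at most
$$2R\,\frac{|N-\tilde N|}{N+\tilde N}\le\frac{2R\tau^2}{(N+\tilde N)^2}\le\frac R{2k^2}.$$
Lemma 1 with $D_0=2R$ bounds the change in $\bar y$ by $2R/k+R/(2k^2)\le5R/(2k)$.

**2. The random thresholds.** Let $\Lambda_1,\dots,\Lambda_B$ be the values in $S$, and let $\Lambda_0$ be an independent copy. Fix $r\le k$ and any level $t\ge0$.

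If $\Lambda_0>\tau_r$, then $\Lambda_0$ is among the $r$ largest of the $B+1$ values under any tie-breaking. Exchangeability gives $\mathbb P(\Lambda_0>\tau_r)\le k/B$. Hence
$$\mathbb Eb(\tau_r)=\mathbb E(\Lambda_0-\tau_r)_+\le t\,\mathbb P(\Lambda_0>\tau_r)+b(t)\le\frac{kt}B+b(t).\tag{7}$$

Next, $N(\tau_r)\le k\tau_r+(\sum_{i\ge1}\Lambda_i^2)^{1/2}$. Writing $\Lambda_i=\min\{\Lambda_i,t\}+(\Lambda_i-t)_+$ gives
$$\mathbb E\sum_{r=1}^k\tau_r\le kt+Bb(t),\qquad \mathbb E\Big(\sum_{i=1}^B\Lambda_i^2\Big)^{1/2}\le\sqrt{BV(t)}+Bb(t).$$
Taking the infimum over $t$, we obtain
$$\frac1k\sum_{r=1}^k\frac{\mathbb EN(\tau_r)}B\le2\,\mathcal K(1/B,k/B).\tag{8}$$

We also need $N(\tau_r)$ to be large enough. With the convention $0/0=0$, we claim that
$$\mathbb E\frac{V(\tau_r)}{N(\tau_r)^2}=\mathbb E\frac{\min\{\Lambda_0,\tau_r\}^2}{N(\tau_r)^2}\le\frac2B.\tag{9}$$
On $\{\Lambda_0>\tau_r\}$, the second ratio is at most $1/k^2$, so this event contributes at most $1/B$. On its complement, $\tau_r$ equals the $r$-th largest value $\tau^+$ among all $B+1$ variables. Since $k^2\tau_r^2\ge\min\{\Lambda_0,\tau_r\}^2$, the ratio is then at most
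$$\frac{\min\{\Lambda_0,\tau^+\}^2}{\sum_{i=0}^B\min\{\Lambda_i,\tau^+\}^2}.$$
By symmetry, this has expectation at most $1/(B+1)$. This proves (9).

**3. Accuracy.** Condition on $S$. Let $y^*(\tau)$ solve (3) with the sum replaced by $Bf^\tau$, where $f^\tau:=\mathbb Ef^\tau_\xi$, and let $y^*(0):=x_c$. Put $\bar y^*:=\frac1k\sum_ry^*(\tau_r)$.

The sample $S'$ is independent of $S$. Fact 5 and (9) give
$$\mathbb E\|y(\tau_r)-y^*(\tau_r)\|^2\le\frac{BR^2}{48^2}\,\mathbb E\frac{V(\tau_r)}{N(\tau_r)^2}\le\frac{2R^2}{48^2}.$$
Thus $\mathbb E\|\bar y-\bar y^*\|\le\sqrt2R/48\le R/32$.

The function $f-f^\tau$ is $b(\tau)$-Lipschitz. Comparing $y^*(\tau)$ with a minimizer of $f$ on $\mathcal B$ gives
$$f(y^*(\tau))-\min_{\mathcal B}f\le2Rb(\tau)+24RN(\tau)/B .$$
This also holds at $\tau=0$, because $f$ is $b(0)$-Lipschitz. By convexity, (7) and (8),
$$\mathbb Ef(\bar y^*)-\min_{\mathcal B}f\le50R\,\mathcal K(1/B,k/B).$$
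Markov's inequality gives $\mathbb P(\bar y^*\notin\mathcal G)\le1/64$. Since $\mathcal B$ has diameter at most $2R$,
$$\mathbb E\operatorname{dist}(\bar y,\mathcal G)\le R/32+2R/64=R/16 .\qquad∎$$

**Inexact solutions.** The lemma remains valid if each $y(\tau)$ is computed within distance $R/(1000k)$, because $5/2+2/1000\le3$ and $\sqrt2/48+1/1000\le1/32$. The ratio of the Lipschitz constant of (3) to its strong convexity is at most $(B\tau+\lambda R)/\lambda\le2RB/k$. The deterministic projected subgradient method therefore reaches this accuracy in $O(B^2)$ iterations. Running it on the objective divided by $\tau$ preserves scale invariance. HQC-SCO solves at most $n$ such problems.

### B.5 Proofs of Theorem 2 and Corollary 2

**1. Privacy and invariance.** By Lemma 3, the average in (4) has sensitivity at most $3R_j/(k_jM_j)$. The phase parameters do not depend on the data, so Fact 2 gives privacy. Rescaling the records multiplies each $\tau_r$, each $N(\tau_r)$ and each objective (3) by the same factor. The minimizers do not change.

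**2. One phase.** Condition on $x^j$, and let $\mathcal B_j,\mathcal G_j$ be the sets in Lemma 3. The variables $\operatorname{dist}(\bar y_i,\mathcal G_j)$ are independent, lie in $[0,2R_j]$, and have mean at most $R_j/16$. By Hoeffding's inequality, their average exceeds $R_j/8$ with probability at most $e^{-M_j/512}\le e^{-\ell_j}$.

By Fact 1, except with probability $e^{-\ell_j}$, the noise in (4) has norm at most $6R_jm(\ell_j)/(k_jM_j)\le R_j/8$.

Distance to the convex set $\mathcal G_j\subseteq\mathcal X$ is a convex function, and projection onto $\mathcal X$ does not increase it. Since $\sum_j2e^{-\ell_j}\le\delta$, with probability at least $1-\delta$ every phase $j<J$ has a point
$$w_j\in\mathcal G_j\quad\text{with}\quad\|x^{j+1}-w_j\|\le R_j/4.\tag{10}$$
We work on this event. In particular, $w_j\in\mathcal B_{j+1}$.

**3. Summing over phases.** We have $\ell_j\le3(j+1)\ell$, $m(\ell_j)\le3(j+1)m(\ell)$ and $k_jM_j\le48m(\ell_j)+M_j$. Thus, for $a_j:=C_0(j+1)^3$ with a large universal constant $C_0$,
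$$4(j+1)(j+2)M_j\le a_j\ell,\qquad 4(j+1)(j+2)k_jM_j\le a_j\big(\ell+m(\ell)\big).$$
For $j<J$ we have $B_j\ge1$, and hence $B_j\ge n/(4(j+1)(j+2)M_j)$. Fact 6 gives $\mathcal K(1/B_j,k_j/B_j)\le a_j\mathcal K_*$. By (10),
$$\min_{\mathcal B_{j+1}}f\le f(w_j)\le\min_{\mathcal B_j}f+3200R_ja_j\mathcal K_*.$$
Also $f(x^J)\le\min_{\mathcal B_J}f+R_J\mathbb E\Lambda$. For every $i\le J$, it follows that
$$f(\hat x)\le\min_{\mathcal B_i}f+3200\,\mathcal K_*\sum_{j=i}^{J-1}R_ja_j+R_J\mathbb E\Lambda.\tag{11}$$

There are two ways to stop.

- If $B_J<k_J$, then $n<a_J(\ell+m(\ell))$, and Fact 6 gives $\mathbb E\Lambda\le a_J\mathcal K_*$.
- Otherwise $R_J\le D/n^2$, and Fact 6 gives $\mathbb E\Lambda\le n\mathcal K_*$.

Take $i=0$ in (11). Since $\mathcal B_0=\mathcal X$ and $\sum_j2^{-j}a_j\le C$, both cases yield $f(\hat x)-f^{\inf}\le CD\mathcal K_*$.

**4. Quadratic growth.** Growth and Lipschitz continuity imply $\|x-x^\star\|\le2\mathbb E\Lambda/\mu$ on $\mathcal X$. In the first stopping case, every point therefore has error at most $2(\mathbb E\Lambda)^2/\mu\le2a_J^2\mathcal K_*^2/\mu$.

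In the second case, $D\le4\mathbb E\Lambda/\mu$ gives $R_J\mathbb E\Lambda\le4\mathcal K_*^2/\mu$. Let $i\le J$ be the largest index with $x^\star\in\mathcal B_i$. If $i=J$, the sum in (11) is empty. Otherwise $\|x^{i+1}-x^\star\|>R_i/2$, so (10) gives $\|w_i-x^\star\|>R_i/4$ and
$$\mu R_i^2/32\le f(w_i)-f^{\inf}\le3200R_ia_J\mathcal K_*.$$
Hence $R_i\le Ca_J\mathcal K_*/\mu$. In all cases the error is at most $Ca_J^2\mathcal K_*^2/\mu$, and $J\le2\log_2n+1$. ∎

*Corollary 2.* We have $b(t)\le G_q^qt^{1-q}$ and $V(t)\le G_{\bar q}^{\bar q}t^{2-\bar q}$. The choices $t=G_qh^{-1/q}$ and $t=G_{\bar q}\nu^{-1/\bar q}$ give, respectively,
$$\mathcal K(0,h)\le2G_qh^{1-1/q},\qquad \mathcal K(\nu,\nu)\le3G_{\bar q}\nu^{1-1/\bar q}.$$
For $q=\infty$, take $t=G_\infty$ in the first bound. Now apply (6). ∎

### B.6 Proof of Theorem 3

Rescale so that $\mathcal X$ is the unit ball, and write $m=m(\ell)$ and $\nu=\ell/n$. We use losses $f_\xi(x)=-\Lambda\langle z,x\rangle$ with $\|z\|=1$. By (6), it suffices to prove lower bounds of order $\mathcal K(0,m/n)$ and $\mathcal K(\nu,\nu)$ separately. The first construction adapts the rare-record argument of Barber and Duchi (2014) to a prescribed law.

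**1. The privacy term.** Write $\Lambda=Q(U)$, with $U$ uniform on $(0,1)$ and $Q$ nonincreasing. Put $h:=m/(42n)$. For a unit vector $\theta$, let $z=\theta$ if $U\le h$, and let $z$ be uniform on $\{\pm e_1\}$ otherwise. Then $f(x)=-\Theta\langle\theta,x\rangle$, where
$$\Theta:=\mathbb E[\Lambda\mathbf 1\{U\le h\}]\ge\mathcal K(0,h)\ge\mathcal K(0,m/n)/42 .$$
For the first inequality, use the level $Q(h)$ if $h<1$, and the level $0$ otherwise. Outside $A_\theta:=\{x:\langle\theta,x\rangle>1/2\}$, the error is at least $\Theta/2$.

Suppose that for every $\theta$ the output lies in $A_\theta$ with probability at least $1-\delta$. By Markov's inequality, with probability at least $1/2$ at most $m/21$ records have $U\le h$. Let $P_\theta$ be the output law conditioned on this event. Then $P_\theta(A_\theta)\ge1-2\delta\ge0.9$.

Couple different values of $\theta$ through the same variables $U$ and the same signs. Fact 3 and joint convexity of KL give, under either privacy notion,
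$$\mathrm{KL}(P_\theta\|P_{e_1})\le(d+\ell)/21.\tag{12}$$

For $\|x\|\le1$ and uniformly random $\theta$, the spherical cap bound gives $\mathbb P(x\in A_\theta)\le e^{-d/8}$. So some $\theta$ has $P_{e_1}(A_\theta)\le e^{-d/8}$. Also $P_{e_1}(A_{-e_1})\le2\delta$. Thus some $\theta$ has $P_{e_1}(A_\theta)\le e^{-w}$, where
$$w:=\max\{d/8,\ \ell-\log2\}\ge\max\{\log10,\ (d+\ell)/10\}.$$
By (5), $\mathrm{KL}(P_\theta\|P_{e_1})\ge0.9w-\log2\ge w/2\ge(d+\ell)/20$. This contradicts (12).

**2. The sampling term.** If $\mathbb P(\Lambda>0)>\nu$, continuity gives $t>0$ with $V(t)=\nu t^2$. Set $\varphi:=\min\{1,\Lambda/t\}$, so that $\mathbb E[\Lambda\varphi]=\nu t+b(t)$. Otherwise set $\varphi:=\mathbf 1\{\Lambda>0\}$. In both cases,
$$\mathbb E\varphi^2\le\nu,\qquad \mathbb E[\Lambda\varphi]\ge\mathcal K(\nu,\nu)/2 .$$

For $s\in\{\pm1\}$, given $\Lambda$, let $z=se_1$ with probability $(1+\varphi/4)/2$ and $z=-se_1$ otherwise. Then $f(x)=-s\,\mathbb E[\Lambda\varphi]\,x_1/4$.

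Since $a\log\frac{1+a}{1-a}\le\frac83a^2$ for $0\le a\le1/4$, the KL divergence between the two laws of the dataset is at most $n\mathbb E\varphi^2/6\le\ell/6$. The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. For one value of $s$, therefore,
$$\mathbb P(s\hat x_1\le0)\ge\delta^{1/6}/4>\delta.$$
On this event the error is at least $\mathcal K(\nu,\nu)/8$. ∎

### B.7 Proof of Theorem 4

For the upper bound, apply Corollary 2 with $q=2$ and $\delta=1/n$. The failure event adds at most $2G_2/n$ to the expected error. Hence $A_n=O(\sqrt{\log n})$.

For the lower bounds, let $n\ge2^{16}$ and suppose that an algorithm attains a factor $A\le n^{1/4}$, since otherwise there is nothing to prove. If every loss is $f_\xi(x)=x$, Markov's inequality gives $\mathbb P(\hat x\ge0)\le n^{-1/4}$.

Put $M=\frac1{16}\log n$ under $1$-DP, and $M=\frac14\sqrt{\log n}$ under $1$-zCDP. By Fact 3 and (5), after any $M$ or fewer replacements,
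$$\mathbb P(\hat x\ge0)\le\frac{\frac1{16}\log n+\log2}{\frac14\log n}\le\frac12 .$$

Now let each loss be $-sx$ with probability $h:=M/(2n)$, and $x$ otherwise, where $s>1/h$. With probability at least $1/2$, at most $M$ records are of the first kind. So $\hat x<0$ with probability at least $1/4$, and the error is then at least $sh-1$. Since $G_2^2\le s^2h+1$, the assumed guarantee implies
$$\frac{sh-1}4\le A\sqrt{\frac{s^2h+1}n}.$$
Letting $s\to\infty$ gives $A\ge\sqrt{nh}/4=\sqrt{M/32}$, which proves both lower bounds. ∎
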